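# On column selection criteria that outpace randomized coordinate descent for ill-conditioned linear least-squares problems

Claude

*Autonomous unpublished manuscript*

**Summary**

We ask how much the choice of working columns alone can speed up coordinate descent with exact line search for full-rank least-squares problems. Let $\nu=\lambda_{\min}(A^\top A)/\|A\|_F^2$, where $A$ has $n$ columns. For each $0<\varepsilon<1$ we construct a probability criterion under which $k$ steps multiply the mean-square error in the energy norm by at most $3e^{-(\pi-\varepsilon)\nu k}$, provided that $\nu\le c\,\varepsilon^{10}/(n\ln^4 n)$ with an absolute constant $c$. The same statement holds with the Gauss–Southwell constant in place of $\nu$. In this regime, the convergence exponent exceeds the actual exponent of randomized coordinate descent by a factor of at least $\pi/2-\varepsilon$ for almost every initial guess. We also show that the best worst-case constant for nonadaptive rules is $2$, and that no rule can replace $\pi$ by more than $4$. The conditioning threshold is very small, so the result is a theoretical one.

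**KEYWORDS**

convergence rate, coordinate descent method, linear least-squares problem, piecewise deterministic Markov process, probability criterion

## 1 | INTRODUCTION

Let $A\in\mathbb R^{m\times n}$ have rank $n\ge2$ and columns $A_{(1)},\dots,A_{(n)}$. Given $b\in\mathbb R^m$, denote by $x_\star$ the minimizer of $\|b-Ax\|_2$. Coordinate descent with exact line search approximates $x_\star$ by

$$x_{k+1}=x_k+\frac{A_{(j_k)}^\top(b-Ax_k)}{\|A_{(j_k)}\|_2^2}\,e_{j_k},\qquad k=0,1,2,\dots,\tag{1}$$

where $e_j$ is the $j$th coordinate vector. The only freedom in (1) is the choice of the indices $j_k$.

Leventhal and Lewis [1] drew $j_k$ with probability proportional to $\|A_{(j_k)}\|_2^2$. For this *randomized coordinate descent* (**RCD**) method they obtained the mean-square convergence factor $1-\nu$, where

$$\nu=\frac{\lambda_{\min}(A^\top A)}{\|A\|_F^2}.$$

Bai and Wu [2] restricted the draw to columns with large residual entries. Their *greedy randomized coordinate descent* (**GRCD**) method has the factor $1-\beta\nu$, with

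$$1<\beta\le1+\frac1{2(n-1)},$$

and they remarked that this gain becomes marginal as $n$ grows. A refined threshold for the Kaczmarz counterpart [3] gives $\beta\le n/(n-1)$. The fully greedy Gauss–Southwell rule has the factor $1-\mu$, with a constant $\mu\ge\nu$ recalled in Section 2; see Nutini et al. [4]. Although $\mu$ can be much larger than $\nu$, the two can also coincide. Gower et al. [5] compared adaptive rules by their progress in one step, and noted that an optimal rule would have to account for the effect of each choice on later iterates.

These bounds do not show that any criterion is uniformly faster than RCD, because RCD is better than its original bound. For equal column norms, the estimates of Nesterov [6] and of Lu and Xiao [7] already give it the constant $\beta=2/(1+n\nu)$, which is nearly $2$ for ill-conditioned problems. Recent bounds for optimized static sampling [8] and for random permutations [9] do not pass this value in the worst case. Online adaptation of the column frequencies was studied by Glasmachers and Dogan [10]. Cyclic ordering reaches $\beta\approx4$ for consistently ordered normal equations [11], but this depends on their structure. Momentum improves the order of the rate [6, 12], but changes the update (1).

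This leads to the following question.

> *How large can the constant $\beta$ of Bai and Wu be made by changing only the probability criterion? In particular, can it exceed the value $2$ that RCD already has?*

We show that it can. For sufficiently ill-conditioned problems, a *shadow-guided randomized coordinate descent* (**SRCD**) method attains any $\beta<\pi$. It even attains the exponent $\beta\mu$ when $\mu$ lies below the same threshold. The method needs no spectral information, and its average cost per step has the same order as that of dense RCD once $A^\top A$ is stored. To our knowledge, this is the first rule for (1) with a general guarantee beyond $2\nu$, and the first beyond $2\mu$. Nonadaptive rules cannot pass $\beta=2$ in the worst case, and no rule can pass $\beta=4$.

Most columns in SRCD are selected by the reflections of an auxiliary Gaussian vector, which we call the shadow. The form of its jump rates comes from the bouncy particle sampler [13, 14]. We steer it with the $p$-norm potential from online learning [15], and we use occasional GRCD steps to control the largest residual entry. The new ingredient is an identity that turns the known statistics of the shadow into a lower bound on the progress of (1).

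Section 2 fixes notation and recalls the known rates. Section 3 constructs and analyzes SRCD. Section 4 gives two test problems that limit what other rules can achieve, and Section 5 concludes.

## 2 | PRELIMINARIES AND NOTATION

We write $z^{(j)}$ for the $j$th entry of a vector, $\|\cdot\|$ for the Euclidean norm, and $t_+=\max\{t,0\}$. Let $\mathcal R$ be the range of $A$, and put

$$a_j=\frac{A_{(j)}}{\|A_{(j)}\|},\qquad \hat A=(a_1,\dots,a_n),\qquad C=\hat A^\top\hat A.$$

The error and the normalized residual of the normal equation are

$$y_k=A(x_\star-x_k)\in\mathcal R,\qquad s_k=\hat A^\top(b-Ax_k)=\hat A^\top y_k.$$

Thus $\|y_k\|=\|x_k-x_\star\|_{A^\top A}$. Performing (1) with the index $j$ is called *relaxing column $j$*. Its effect is

$$y_{k+1}=y_k-s_k^{(j)}a_j,\qquad a_j^\top y_{k+1}=0,\qquad \|y_{k+1}\|^2=\|y_k\|^2-|s_k^{(j)}|^2.\tag{2}$$

With $r_k=b-Ax_k$, the GRCD criterion draws $j$ from the set

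$$\mathcal V_k=\Big\{j:\ |s_k^{(j)}|^2\ge\frac12\|s_k\|_\infty^2+\frac{\|A^\top r_k\|^2}{2\|A\|_F^2}\Big\}$$

with probability proportional to $|A_{(j)}^\top r_k|^2$. If $s_k=0$, any index may be taken. We need only that a GRCD step lowers $\|y_k\|^2$ by at least $\frac12\|s_k\|_\infty^2$.

For a probability vector $q$ with positive entries, define

$$\nu_q=\min_{y\in\mathcal R,\ \|y\|=1}\ \sum_{j=1}^n q^{(j)}(a_j^\top y)^2,\qquad \mu=\min_{y\in\mathcal R,\ \|y\|=1}\ \|\hat A^\top y\|_\infty^2.$$

Then $\nu_q\le\mu$ for all $q$, and $\nu_q=\nu$ for the probabilities of Leventhal and Lewis. The *convergence exponent* of a method on a given problem is

$$\chi=\liminf_{k\to\infty}\Big(-\frac1k\ln\mathbb E\|y_k\|^2\Big).$$

**Theorem 1** (See [1, 4, 6, 7, 16]). *The iteration (1) has the following properties.*

*(i) If the indices are drawn independently from $q$, and $f$ is a unit vector attaining $\nu_q$, then*
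$$(1-\nu_q)^{2k}(f^\top y_0)^2\le\mathbb E\|y_k\|^2\le(1-\nu_q)^k\|y_0\|^2.$$

*(ii) If, in addition, $q$ is uniform and $\lambda=\lambda_{\min}(C)$, then*
$$\mathbb E\|y_k\|^2\le\Big(1+\frac1\lambda\Big)\Big(1-\frac{2\lambda}{n(1+\lambda)}\Big)^k\|y_0\|^2.$$

*(iii) If $j_k$ maximizes $|s_k^{(j)}|$, then $\|y_k\|^2\le(1-\mu)^k\|y_0\|^2$.*

The lower bound in (i) is Jensen's inequality applied to $\mathbb E f^\top y_k=(1-\nu_q)^kf^\top y_0$. It shows that fixed probabilities generically give an exponent of at most about $2\mu$. Moreover, by the definition of $\mu$, there is an error for which no column removes more than the fraction $\mu$ of $\|y\|^2$. An improvement must therefore be proved over many steps.

Finally, for $p\ge2$ define $u(w)\in\mathbb R^n$ by $u(0)=0$ and

$$u(w)^{(j)}=\|w\|_p^{2-p}\,|w^{(j)}|^{p-1}\operatorname{sign}(w^{(j)}),\qquad w\neq0.$$

For all $w,h\in\mathbb R^n$,

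$$|u(w)^\top h|\le\|w\|_p\|h\|_p,\qquad \|u(w)\|_1\le n^{1/p}\|w\|_p,\tag{3}$$

$$\|w+h\|_p^2\le\|w\|_p^2+2u(w)^\top h+(p-1)\|h\|_p^2.\tag{4}$$

Here (3) is Hölder's inequality, and (4) is the standard smoothness inequality for the squared $p$-norm [17].

## 3 | THE SRCD ITERATION METHOD

In an ill-conditioned problem, the residual $s_k$ combines a slowly changing part with fluctuations caused by recent steps. We estimate the slow part by a running average $w$. We then want to time the relaxations so that they make steady progress in the direction indicated by $w$. Timing them by $s_k$ itself would change the distribution of $s_k$ in a way that is hard to control. We time them instead by a second vector whose distribution is known exactly.

Fix $v\in\mathbb R^n$ with $\|v\|_1=\sqrt{2\pi}$. The *shadow* is a process $z(t)\in\mathcal R$, started from a standard Gaussian vector of $\mathcal R$. It moves with constant velocity $\hat Av$, and for each $j$ it is reflected,

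$$z\ \longmapsto\ R_jz=z-2(a_j^\top z)a_j,\qquad\text{at the rate}\qquad \Lambda_j(z)=\big(v^{(j)}a_j^\top z\big)_+.$$

Write $\Lambda=\sum_j\Lambda_j$. Since $\|z(t)\|\le\|z(0)\|+t\|\hat Av\|$, only finitely many reflections occur in finite time.

**Lemma 1.** *For every $t\ge0$, the vector $z(t)$ is standard Gaussian in $\mathcal R$. Moreover,*

$$\mathbb E\Lambda(z(t))=1,\qquad \mathbb E\sum_j\Lambda_j(z(t))\,(a_j^\top z(t))^2=2,\qquad \mathbb E\|\hat A^\top z(t)\|_\infty^2\le6\ln n.\tag{5}$$

*Proof.* Let $\phi$ be the standard Gaussian density on $\mathcal R$. A path on $[0,t]$ is determined by $z(0)$, the reflection times $t_1<\dots<t_r$ and their labels $j_1,\dots,j_r$. For fixed labels, its density in $(z(0),t_1,\dots,t_r)$ is

$$\phi(z(0))\,\prod_{l=1}^r\Lambda_{j_l}(z(t_l-))\,\exp\Big(-\int_0^t\Lambda(z(t'))\,dt'\Big).\tag{6}$$

The reversed path $t'\mapsto-z(t-t')$ has the same velocity and undergoes the same reflections in the opposite order. As $\Lambda_j(-R_jz)=\Lambda_j(z)$, the product in (6) is the same for both paths. Also $\Lambda(z)-\Lambda(-z)=(\hat Av)^\top z$, and reflections preserve norms. Hence

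$$\int_0^t\big[\Lambda(z(t'))-\Lambda(-z(t'))\big]dt'=\frac12\|z(t)\|^2-\frac12\|z(0)\|^2,$$

so the whole density (6) is the same for both paths. For fixed times and labels, $z(0)\mapsto-z(t)$ is an affine isometry, so reversal also preserves Lebesgue measure. Therefore $-z(t)$ has the law of $z(0)$.

Each $a_j^\top z(t)$ is thus distributed as a standard normal variable $\xi$. The two equalities in (5) follow from $\mathbb E\xi_+=1/\sqrt{2\pi}$ and $\mathbb E\xi_+^3=2/\sqrt{2\pi}$. By Jensen's inequality,

$$\exp\big(\tfrac14\mathbb E\|\hat A^\top z(t)\|_\infty^2\big)\le n\,\mathbb Ee^{\xi^2/4}=\sqrt2\,n\le n^{3/2},$$

which gives the last estimate. □

Lemma 1 requires $v$ to be independent of the shadow. We therefore work in epochs, and draw a new shadow whenever $v$ is updated. For $0<\eta\le1/20$, set

$$p=\frac{\ln n}{\eta},\qquad \gamma=\frac{\eta}{3\ln n},\qquad \alpha=\frac{\eta^3}{24\ln^2n},\qquad T=\frac{n}{\alpha\eta^2}.\tag{7}$$

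Note that $p\ge2$, $n^{1/p}=e^\eta$, $\gamma\le\eta/2$, $\alpha\le\eta^3/11$ and $T\ge2$. The method stores the shadow only through $g=\hat A^\top z$.

**Method 1** (The SRCD method)

**Input:** $A$, $b$, $x_0$ and $\eta$. Set $w=0$, and repeat the following epoch.

1. Set $v=\sqrt{2\pi}\,u(w)/\|u(w)\|_1$. If $w=0$, take any $v$ with $\|v\|_1=\sqrt{2\pi}$.
2. Draw $U$ uniformly from $[0,1]$ and $\zeta$ from $N(0,I_m)$, independently of each other and of the past. Set $\tau=2TU$, $\theta=2\alpha(1-U)$ and $g=\hat A^\top\zeta$.
3. During the time interval $[0,\tau]$, let $g$ move with velocity $Cv$, and process two kinds of events.
   - *Shadow event.* For each $j$, at the rate $(v^{(j)}g^{(j)})_+$, relax column $j$ and replace $g$ by $g-2g^{(j)}C_{(j)}$.
   - *Greedy event.* At the rate $\gamma$, choose a column by the GRCD criterion and relax it, leaving $g$ unchanged.
4. Replace $w$ by $(1-\theta)w+\theta s$, where $s$ is the current normalized residual.

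Every event counts as one iteration, and the iterate changes only through (1). At a shadow event, the probability criterion is

$$\Pr(\text{column}=j)=\frac{(v^{(j)}g^{(j)})_+}{\sum_i(v^{(i)}g^{(i)})_+}.$$

If $C$ is stored, then $s$ and $g$ are updated in $O(n)$ operations per event. Between events, each rate is the positive part of an affine function of time, so the next event can also be sampled in $O(n)$ operations. Starting an epoch costs $O(mn)$, and an epoch contains more than $n$ iterations on average. The average cost per iteration is therefore $O(m)$.

The main result is the following.

**Theorem 2.** *Let $A\in\mathbb R^{m\times n}$ have rank $n\ge2$, let $0<\eta\le1/20$, and put*

$$\mu_\eta=\frac{\eta^{10}}{576\,n\ln^4n},\qquad \bar\mu=\min\{\mu,\mu_\eta\}.$$

*For all $b$, $x_0$ and $k\ge0$, the SRCD iterates satisfy*

$$\mathbb E\|x_k-x_\star\|_{A^\top A}^2\le3\exp\big(-\pi(1-16\eta)\,\bar\mu\,k\big)\,\|x_0-x_\star\|_{A^\top A}^2.\tag{8}$$

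*Proof.* In Steps 1–4 we consider one epoch, and expectations are conditional on everything that precedes it. Let $y$ be the error at its start, and let $y(t)$, $s(t)$, $z(t)$ be the values at time $t$. A superscript $+$ denotes a value after the epoch, and $\Delta F=\mathbb EF^+-F$.

Let $\bar y\in\mathcal R$ start at $0$ and be updated by $\bar y^+=(1-\theta)\bar y+\theta y^+$. Then $w=\hat A^\top\bar y$ in every epoch. Define the nonnegative quantities

$$W=\|w\|_p,\qquad G^2=\frac\alpha T\|y-\bar y\|^2,\qquad X^2=\frac1{\pi T}\,\mathbb E\big(\|y\|^2-\|y^+\|^2\big).$$

We may run the events up to time $2T$ independently of $U$, and then discard those after $\tau$. For a function $F(t)$ of this process, write

$$\operatorname{av}(F)=\frac1T\,\mathbb E\int_0^\tau F(t)\,dt.$$

Since $\Pr(\tau>t)=1-t/(2T)$, the choice of $\theta$ gives

$$\mathbb E[\theta F(\tau)]=\frac\alpha T\int_0^{2T}\Big(1-\frac t{2T}\Big)\mathbb EF(t)\,dt=\alpha\operatorname{av}(F).\tag{9}$$

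In particular, $\mathbb E\theta=\alpha$. We also have $0\le\theta\le2\alpha<1$.

*Step 1: Statistics of the events.* Let $N$ be the number of events in the epoch. If the $l$th event relaxes column $j$, let $\delta_l=a_j^\top y(t-)$ and $\sigma_l=a_j^\top z(t-)$ be the values just before it.

The expected sum of a quantity over the events equals the expected time integral of that quantity weighted by the rates. Greedy events do not affect the shadow. Hence (2), (5) and $\mathbb E\tau=T$ give

$$\mathbb EN=(1+\gamma)T,\qquad \mathbb E\sum_l\delta_l^2=\pi TX^2,\qquad \mathbb E\sum_l\sigma_l^2\le(2+6\gamma\ln n)T=2(1+\eta)T.\tag{10}$$

Counting only the decrease at greedy events, we also obtain

$$\operatorname{av}\big(\|s\|_\infty^2\big)\le\frac{2\pi}{\gamma}X^2.\tag{11}$$

By (2), relaxing column $j$ changes $\|y(t)-\bar y\|^2$ by $2\delta_lw^{(j)}-\delta_l^2\le|w^{(j)}|^2\le W^2$. Thus

$$\|y^+-\bar y\|^2\le\|y-\bar y\|^2+NW^2.$$

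Now use $\mathbb EN\le2T$, the identity $y^+-\bar y^+=(1-\theta)(y^+-\bar y)$ and the bound $(1-\theta)^2\le1-\theta$. They give

$$\mathbb E\|y^+-\bar y\|^2\le\frac T\alpha(G^2+W^2),\qquad \frac1\alpha\Delta(G^2)\le-G^2+2W^2.\tag{12}$$

*Step 2: The shadow certifies progress.* Between events, the derivative of $z(t)^\top y(t)$ is $v^\top s(t)$. At an event with column $j$, the new error is orthogonal to $a_j$, so its inner product with the shadow is the same whether or not the shadow is reflected. For both kinds of events, $z^\top y$ therefore jumps by $-\sigma_l\delta_l$. We obtain the identity

$$\int_0^\tau v^\top s(t)\,dt=\sum_l\sigma_l\delta_l+z(\tau)^\top y^+-z(0)^\top y.\tag{13}$$

By Lemma 1, both $z(0)$ and $z(\tau)$ are standard Gaussian in $\mathcal R$. Hence $\mathbb Ez(0)^\top y=0$, and by (7) and (12),

$$\mathbb Ez(\tau)^\top y^+=\mathbb Ez(\tau)^\top(y^+-\bar y)\le\sqrt{\frac{nT}{\alpha}(G^2+W^2)}=\eta T\sqrt{G^2+W^2}.$$

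Take expectations in (13), and apply the Cauchy–Schwarz inequality and (10) to the sum. This yields

$$\operatorname{av}(v^\top s)\le\sqrt{2\pi(1+\eta)}\,X+\eta\sqrt{G^2+W^2}.\tag{14}$$

Let $u=u(w)$. Then $u=(\|u\|_1/\sqrt{2\pi})\,v$, and $\|u\|_1\le e^\eta W$ by (3). Consequently,

$$\begin{aligned}
2\operatorname{av}(u^\top s)&\le2e^\eta\sqrt{1+\eta}\,WX+\frac{2e^\eta\eta}{\sqrt{2\pi}}\,W\sqrt{G^2+W^2}\\
&\le W^2+(1+4\eta)X^2+\frac\eta2(2W^2+G^2).
\end{aligned}\tag{15}$$

The second line uses $2ab\le a^2+b^2$, together with $e^{2\eta}(1+\eta)\le1+4\eta$ and $e^\eta/\sqrt{2\pi}\le1/2$.

*Step 3: Evolution of the averaged residual.* Apply (4) at the point $(1-\theta)w$ with the increment $\theta s^+$. By (3), $-2u^\top s^+\le W^2+\|s^+\|_p^2$, so

$$\begin{aligned}
(W^+)^2&\le(1-\theta)^2W^2+2\theta(1-\theta)u^\top s^++(p-1)\theta^2\|s^+\|_p^2\\
&\le(1-2\theta+2\theta^2)W^2+2\theta\,u^\top s^++p\,\theta^2\|s^+\|_p^2.
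\end{aligned}$$

We have $\theta^2\le2\alpha\theta$ and $\|s^+\|_p\le e^\eta\|s^+\|_\infty$. From (9), (11) and (7),

$$\frac p\alpha\,\mathbb E\big[\theta^2\|s^+\|_p^2\big]\le\frac{4\pi p\alpha e^{2\eta}}{\gamma}X^2=\frac\pi2e^{2\eta}\eta X^2\le2\eta X^2.$$

Using (9) once more, then (15) and $4\alpha\le\eta$, we find

$$\begin{aligned}
\frac1\alpha\Delta(W^2)&\le-(2-4\alpha)W^2+2\operatorname{av}(u^\top s)+2\eta X^2\\
&\le-(1-2\eta)W^2+\frac\eta2G^2+(1+6\eta)X^2.
\end{aligned}\tag{16}$$

*Step 4: Contraction over one epoch.* Define

$$V=\|y\|^2+\frac{\pi T}{(1+6\eta)\alpha}\,\big(W^2+2\eta G^2\big).$$

Since $\Delta(\|y\|^2)=-\pi TX^2$, the terms in $X^2$ cancel when we combine (12) and (16). What remains is

$$\Delta V\le-\frac{\pi T}{1+6\eta}\Big[(1-6\eta)W^2+\frac32\eta G^2\Big].\tag{17}$$

The definition of $\mu$ gives $\sqrt{\bar\mu}\,\|\bar y\|\le\|w\|_\infty\le W$. Also, $\mu_\eta=\alpha\eta^2/T$, so that $\bar\mu T/\alpha\le\eta^2$. By the triangle inequality,

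$$\bar\mu\|y\|^2\le(W+\eta G)^2\le(1+\eta)(W^2+\eta G^2).$$

As $\pi\eta^2\le\eta$, it follows that

$$\bar\mu V\le(1+\eta)(W^2+\eta G^2)+\eta(W^2+2\eta G^2)\le(1+2\eta)\Big(W^2+\frac32\eta G^2\Big).$$

Substituting this into (17) gives

$$\mathbb EV^+\le\Big(1-\frac{\pi(1-6\eta)\,\bar\mu T}{(1+6\eta)(1+2\eta)}\Big)V\le\big(1-\pi(1-14\eta)\bar\mu T\big)V.$$

Initially $W=0$ and $G^2=\alpha\|y_0\|^2/T$, so $V\le(1+2\pi\eta)\|y_0\|^2$. If $S_i$ denotes the number of iterations in the first $i$ epochs, we conclude that

$$\mathbb E\|y_{S_i}\|^2\le(1+2\pi\eta)\exp\big(-\pi(1-14\eta)\bar\mu Ti\big)\|y_0\|^2.\tag{18}$$

*Step 5: From epochs to iterations.* Condition again on the past of an epoch. Let $N'\ge N$ be the number of events in $[0,2T]$, and put

$$\Gamma=\int_0^{2T}\big(\gamma+\Lambda(z(t))\big)\,dt.$$

The exponential supermartingale of a counting process gives $\mathbb E\exp(aN'-(e^a-1)\Gamma)\le1$. Take $a=1/(4T)$, for which $e^a-1\le0.27/T$. By the Cauchy–Schwarz inequality,

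$$\big(\mathbb Ee^{N/(8T)}\big)^2\le\mathbb E\exp\Big(0.54\,\frac{\Gamma}{2T}\Big).$$

By Lemma 1, $\Gamma/(2T)-\gamma$ is an average, with nonrandom weights, of variables distributed as $\sqrt{2\pi}\,\xi_+$. Jensen's inequality bounds the right-hand side by

$$e^{0.54\gamma}\big(\tfrac12+e^{0.54^2\pi}\big)<4.$$

Thus $Y=N/(8T)$ satisfies $\mathbb Ee^Y\le2$. For $0\le h\le1$, the power series gives $e^{hY}\le1+hY+h^2(e^Y-1-Y)$, and hence

$$\mathbb Ee^{hY}\le\exp\Big(\frac h8(1+\gamma+8h)\Big).$$

Choose $h=\eta/16$ and $i=\lfloor(1-2\eta)k/T\rfloor$. Then $1+\gamma+8h\le1+\eta$. Applying the last bound to successive epochs and using Markov's inequality, we get

$$\Pr(S_i>k)\le\exp\Big(-\frac{hk}{8T}\big[1-(1-2\eta)(1+\eta)\big]\Big)\le\exp\Big(-\frac{\eta^2k}{128T}\Big)\le e^{-\pi\bar\mu k}.\tag{19}$$

The last inequality holds because $\bar\mu\le\alpha\eta^2/T$ and $128\pi\alpha\le1$.

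Since the error never increases,

$$\mathbb E\|y_k\|^2\le\mathbb E\|y_{S_i}\|^2+\Pr(S_i>k)\,\|y_0\|^2.$$

Finally, $Ti\ge(1-2\eta)k-T$ and $(1+2\pi\eta)e^{\pi\bar\mu T}\le2$. Together with (18) and (19), these estimates prove (8). □

The theorem can now be compared with the actual behavior of RCD.

**Corollary 1.** *Let $0<\eta\le1/20$.*

*(i) If $\nu\le\mu_\eta$, then $\chi_{\rm SRCD}\ge\pi(1-16\eta)\nu$. If $\mu\le\mu_\eta$, then $\chi_{\rm SRCD}\ge\pi(1-16\eta)\mu$.*

*(ii) Let $\chi_q$ be the exponent of RCD with fixed probabilities $q$, and suppose that $\nu_q\le\mu_\eta$. Then, for every $x_0$ outside a hyperplane,*

$$\chi_{\rm SRCD}\ge\frac\pi2(1-17\eta)\,\chi_q.$$

*When $\mu\le\mu_\eta$, this applies to every choice of $q$.*

*Proof.* Statement (i) follows from (8) and $\nu\le\mu$. In (ii), we have $\bar\mu\ge\nu_q$, so $\chi_{\rm SRCD}\ge\pi(1-16\eta)\nu_q$. If $f^\top y_0\ne0$, then Theorem 1(i) gives

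$$\chi_q\le-2\ln(1-\nu_q)\le\frac{2\nu_q}{1-\eta},$$

and the claim follows. □

*Remark 1.* The constant $\pi$ comes from (14). At shadow events, $|\sigma_l|$ has on average the Rayleigh distribution, with mean $\sqrt{\pi/2}$ and second moment $2$. The constant is $4$ times the ratio of the squared mean to the second moment. Thus the distance from $\pi$ to $4$ measures the variability of the reflections.

*Remark 2.* The constants in (7) are very conservative. For $\eta=1/50$, which makes the factor in Corollary 1(ii) exceed one, $\mu_\eta$ is about $2\times10^{-20}/(n\ln^4n)$. We claim no practical advantage for these parameters. Also, the comparison with RCD concerns its actual exponent, whereas the comparison with GRCD and the Gauss–Southwell rule concerns their known bounds.

*Remark 3.* The proof of Theorem 2 uses the rank only through $\dim\mathcal R\le n$. Hence (8) holds for any matrix with $n\ge2$ nonzero columns, as a bound on $\mathbb E\|Ax_k-Ax_\star\|^2$. It also covers the Kaczmarz method for a consistent system of $n$ equations. There the $a_j$ are the normalized rows, $\mathcal R$ is their span, and $y_k=x_\star-x_k$, with $x_\star$ the solution nearest to $x_0$.

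## 4 | LIMITING TEST PROBLEMS

We report no numerical experiments. Instead, we analyze two test problems that restrict all selection rules. A *selection rule* is any deterministic or random way of choosing the indices in (1), and it may use full knowledge of $A$, $b$ and $x_0$. It is *nonadaptive* if the law of the index sequence depends only on $A$. Cyclic orders, random permutations and sampling with fixed probabilities are nonadaptive.

Let $n$ be even and $0<\lambda<1$. We consider matrices whose Gram matrices $A^\top A$ are

$$C_1=\lambda I+(1-\lambda)\mathbf 1\mathbf 1^\top\qquad\text{and}\qquad C_2=I_{n/2}\otimes\begin{pmatrix}1&1-\lambda\\1-\lambda&1\end{pmatrix},$$

where $\mathbf 1$ is the vector of ones. The first is familiar from the study of cyclic and permuted orders [18, 19]. The blocks of the second are the classical example of alternating projections onto two lines, also used in [9].

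Both matrices have unit diagonal and smallest eigenvalue $\lambda$, with eigenvector $d=(1,-1,\dots,1,-1)^\top$. Testing the definition of $\mu$ with $y=Ad/\|Ad\|$ shows that $\mu=\nu=\lambda/n$ in both cases.

**Theorem 3.** *Let $n$ be even and $0<\lambda<1$.*

*(i) If $A^\top A=C_1$, then for every nonadaptive rule there is an initial guess with*
$$\chi\le-\frac{2}{n-1}\ln(1-\lambda).$$

*(ii) If $A^\top A=C_2$, then there is an initial guess $x_0\ne x_\star$ such that every index sequence satisfies*
$$\|y_k\|^2\ge(1-\lambda)^{4k/n}\|y_0\|^2,\qquad k\ge0.$$

*Proof.* For (i), let $P_j$ be the orthogonal projection of $\mathcal R$ onto $H_j=\mathcal R\cap a_j^\perp$. If $i\neq j$, the map $P_j:H_i\to H_j$ is the identity on $H_i\cap H_j$. It contracts the remaining orthogonal direction by $|a_i^\top a_j|=1-\lambda$.

Consequently, for $k\ge1$, any product $\Pi=P_{j_{k-1}}\cdots P_{j_0}$ multiplies $(n-1)$-dimensional volume on $H_{j_0}$ by at least $(1-\lambda)^k$. Let $f_1,\dots,f_n$ be an orthonormal basis of $\mathcal R$. The arithmetic–geometric mean inequality for the squared singular values of $\Pi|_{H_{j_0}}$ gives

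$$\sum_{l=1}^n\|\Pi f_l\|^2\ge(n-1)(1-\lambda)^{2k/(n-1)}.$$

The law of $\Pi$ does not depend on $y_0$. Taking expectations, we see that one of the choices $y_0=f_l$ satisfies $\mathbb E\|y_k\|^2\ge\frac{n-1}{n}(1-\lambda)^{2k/(n-1)}$ for infinitely many $k$. This proves (i).

For (ii), the pairs of columns span mutually orthogonal planes. Choose $y_0$ so that its component in each plane is a unit vector orthogonal to one of the two columns. A relaxation in that plane either does nothing, or multiplies the norm of the component by $1-\lambda$ and makes it orthogonal to the other column. If the $l$th plane receives $k_l$ of the first $k$ steps, convexity gives

$$\|y_k\|^2\ge\sum_{l=1}^{n/2}(1-\lambda)^{2k_l}\ge\frac n2(1-\lambda)^{4k/n}=(1-\lambda)^{4k/n}\|y_0\|^2.\qquad\square$$

Call a number $\beta$ *attainable* if some rule has the following property. For every $n\ge2$ there is a threshold $\nu_0(n)>0$ such that $\chi\ge\beta\nu$ on all full-rank problems with $n$ columns and $\nu\le\nu_0(n)$, from every initial guess.

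**Corollary 2.** *The supremum of the attainable $\beta$ equals $2$ for nonadaptive rules. For general rules it lies in $[\pi,4]$.*

*Proof.* The second statement follows from Corollary 1(i) and from Theorem 3(ii) with $\lambda\to0$. Likewise, Theorem 3(i) gives $\beta\le2n/(n-1)$ for nonadaptive rules and every even $n$. Hence $\beta\le2$ for these rules.

To approach $2$, we use a weighted form of the argument in [6, 7]. Draw the indices independently from $q$, whose smallest entry is $q_{\min}$. Write $y=\hat Ac$ and

$$\Phi=\sum_j\frac{|c^{(j)}|^2}{q^{(j)}}.$$

Then $\Phi\le\|y\|^2/\nu_q$, because $\nu_q$ is the smallest eigenvalue of $\operatorname{diag}(q)^{1/2}C\operatorname{diag}(q)^{1/2}$. In expectation, one step changes $\Phi$ by $-2\|y\|^2+\|s\|^2$ and lowers $\|y\|^2$ by at least $q_{\min}\|s\|^2$. It therefore lowers $\Phi+\|y\|^2/q_{\min}$ by at least $2\|y\|^2$, and so

$$\chi\ge\frac{2}{1/\nu_q+1/q_{\min}}.$$

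For $0<\varepsilon<1$, take $q^{(j)}=(1-\varepsilon)\|A_{(j)}\|^2/\|A\|_F^2+\varepsilon/n$. Then $\nu_q\ge(1-\varepsilon)\nu$ and $q_{\min}\ge\varepsilon/n$. Every $\beta<2(1-\varepsilon)$ is thus attainable. □

For every even $n\ge4$ we have $2n/(n-1)\le8/3<\pi$. With $\eta$ and then $\lambda$ small enough, SRCD therefore has a larger worst-case exponent on the first test problem than any nonadaptive rule, including one designed for that matrix.

## 5 | CONCLUDING REMARKS

The constant $\beta$ of Bai and Wu need not tend to one with the number of columns once the probability criterion is allowed to change. On sufficiently ill-conditioned problems, a criterion driven by a Gaussian shadow and an averaged residual raises it to any value below $\pi$, with the coordinate update left as it is. In this regime the resulting method is faster than RCD with fixed probabilities by a factor approaching at least $\pi/2$, for almost every initial guess. Its worst-case constant is within a factor approaching $4/\pi$ of the best possible.

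We have not determined the optimal constant in $[\pi,4]$. We also do not know whether a criterion without memory can exceed $2$, or whether the gain can be guaranteed at moderate condition numbers.
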